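# A Short Proof of the Error Bound for Schrödinger Bridge Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional diffusion Schrödinger bridge (CDSB) estimator evaluates a policy by simulating it in a learned transition model. Its main guarantee is an error bound of order $H^2\sqrt d$, in horizon $H$ and dimension $d$, for any bounded reference drift. We give a short proof of this bound, with a slightly better right-hand side. The proof applies $e^x\ge 1+x$ to the Girsanov density and estimates the resulting terms by integration by parts. It needs no score perturbation lemma, no stopping times and no limits of path measures. We also show that the usual route, through path-space relative entropy and Pinsker's inequality, cannot give the theorem for general bounded drifts. The state cube is given periodic boundary conditions, and two normalizations implicit in the original proof are shown to be necessary.

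## 1 Introduction

Model-based off-policy evaluation (OPE) learns the transitions and rewards of a Markov decision process (MDP), then runs the target policy in the learned model. The paper *Schrödinger Bridge to Bridge Generative Diffusion Method to Off-Policy Evaluation* (Anonymous), called the source paper below, samples each transition from a discretized Schrödinger bridge. Its Theorem 4.1 bounds the error of the resulting value estimate.

The argument given there follows Chen et al. (2023). It estimates the change of the score over one step, using an imported perturbation lemma and several moment bounds. It then bounds the relative entropy of two path measures by localization, coupling and lower semicontinuity. Pinsker's inequality and an expansion with exponentially many terms finish the argument.

The first of these steps uses the Ornstein–Uhlenbeck kernel, although the theorem allows any bounded drift. A better perturbation lemma would not close this gap. With step size $h$, the path-space relative entropy can be of order $h^{2/3}$, whereas the argument needs order $h$ (Section 5). We therefore estimate the terminal law directly.

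**Contributions.** First, we prove the theorem for every bounded drift, using a linearization of the Girsanov density and two integration-by-parts lemmas. Second, the proof removes the factor $\tau^2$, the moment term and the smallness conditions on $\epsilon$ and $h$, and it saves a factor $\sqrt T$ in the discretization term. Third, one explicit family of bridges shows both that the path-space route fails and that the normalization $M\ge1$ is needed. The Ornstein–Uhlenbeck reference on $\mathbb R^d$, whose drift is unbounded, gets a separate short proof in Appendix A.4.

### 1.1 Related Work

**Off-Policy Evaluation.** The passage from transition error to value error is the simulation lemma of Kearns & Singh (2002). We include its proof.

**Schrödinger Bridges and Diffusion Sampling.** For Gaussian reference processes there are shorter analyses than that of Chen et al. (2023). Conforti et al. (2023) and Kaneko & Nakano (2026) use the martingale structure of the score, and Reeves & Pfister (2025) work in discrete time. The closest result for nonlinear drifts is Nakano (2026), whose constants involve derivatives of the drift, including $\nabla\operatorname{div}f$. None of these covers a drift controlled only by its supremum, and we know of no earlier complete proof in that case.

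**Terminal Laws.** Measuring discretization error against a backward Kolmogorov equation goes back to Talay & Tubaro (1990). Mimikos-Stamatopoulos et al. (2024) use that equation, with gradient estimates, for score-based models on the torus. One-sided estimates on density ratios give total variation bounds for Gaussian noising in Li & Yan (2024) and Aghapour & Bayraktar (2026). Identity (11) below is the integrated Bochner formula of Bakry & Émery (1985). Our contribution is the combination of these ideas with the time-increment estimate of Lemma 2.

## 2 Problem Formulation

**Symbols and notations.** The MDP has horizon $H$, spaces $\mathcal S=\mathcal A=[0,1]^d$, a known initial law, transition kernels $T_j(\cdot|s,a)$ and rewards $R_j(s,a)$. The index $j$ counts MDP steps, while $r,t\in[0,T]$ are diffusion times. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$. The symbol $\lesssim$ hides a universal constant.

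**Problem setup.** The value of the target policy $\pi$ and its model-based estimate are
$$V^\pi=\mathbb E\sum_{j=1}^H R_j(s_j,a_j),\qquad \widehat V^\pi=\widehat{\mathbb E}\sum_{j=1}^H \widehat R_j(s_j,a_j).$$
Both expectations use the known initial law and draw actions from $\pi$. The first uses the kernels $T_j$, and the second uses the learned kernels $\widehat T_j$.

## 3 The Model-Based CDSB Estimator

### 3.1 The Schrödinger Bridge

The source paper places its path measures on $\mathcal S$ and writes its equations without boundary terms, but names no boundary condition. We identify opposite faces of the cube, so that $\mathcal S=\mathbb R^d/\mathbb Z^d$ and those equations hold as written. One could instead run the diffusion on $\mathbb R^d$ with data supported in the cube, but then there is nothing to prove: Assumption (1) below, at $r=0$, would force the data density to be positive on all of $\mathbb R^d$.

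Fix $(j,s,a)$ and set $p_{\rm data}=T_j(\cdot|s,a)$. The reference process is $dX_r=f(X_r,r)\,dr+c\,dW_r$. The Schrödinger potentials are positive solutions of
$$\partial_r\Psi=-f\cdot\nabla\Psi-\tfrac{c^2}2\Delta\Psi,\qquad \partial_r\widehat\Psi=-\operatorname{div}(f\widehat\Psi)+\tfrac{c^2}2\Delta\widehat\Psi, \tag{1}$$
with $\Psi\widehat\Psi=p_{\rm data}$ at $r=0$ and $\Psi\widehat\Psi=p_{\rm prior}$ at $r=T$. These equations are meant classically: the potentials are $C^{1,2}$, and $f$ and $\nabla f$ are continuous. No bound on a derivative of $f$ will enter our estimates.

We work in reversed time and put
$$f_t=f(\cdot,T-t),\qquad \psi_t=\log\widehat\Psi(T-t,\cdot),\qquad v_t=\nabla\psi_t,\qquad \alpha_t=c^2v_t-f_t.$$
The backward bridge is
$$dY_t=\alpha_t(Y_t)\,dt+c\,dB_t,\qquad Y_0\sim p_{\rm prior}.$$
By (1) and the product rule, $q_t=(\Psi\widehat\Psi)(T-t,\cdot)$ solves the Fokker–Planck equation of $Y$, which we write as
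$$\partial_tq_t=-\operatorname{div}(\beta_tq_t),\qquad \beta_t=\alpha_t-\tfrac{c^2}2g_t,\qquad g_t=\nabla\log q_t. \tag{2}$$
Hence $Y_t\sim q_t$, and in particular $Y_T\sim p_{\rm data}$.

### 3.2 The Conditional Sampler

Let $h=T/N$. For $k=0,\dots,N-1$, training supplies a measurable approximation $\widehat Z_k$ of $cv_{kh}$. As in Appendix A.1 of the source paper, the sampler freezes the learned field on each step:
$$d\widehat Y_t=\big[-f_t(\widehat Y_t)+c\widehat Z_k(\widehat Y_{kh})\big]dt+c\,dB_t,\qquad t\in[kh,(k+1)h), \tag{3}$$
with $\widehat Y_0\sim p_{\rm prior}$. The law of $\widehat Y_T$ is $\widehat T_j(\cdot|s,a)$. Along the true path, the two drifts differ by $cb_t$, where
$$b_t=\widehat Z_k(Y_{kh})-cv_t(Y_t).$$

## 4 Theoretical Analysis of the CDSB Estimator

The assumptions are numbered as in the source paper and hold uniformly in $(j,s,a)$.

1. The fields $\nabla\log\Psi(r,\cdot)$ and $\nabla\log\widehat\Psi(r,\cdot)$ are $L$-Lipschitz for every $r\in[0,T]$.
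2. The second moment of $T_j(\cdot|s,a)$ is at most $m^2$.
3. $|f|\le M$ and $0<c\le M$, where $M\ge1$.
4. $|R_j|\le R_{\max}$, where $R_{\max}\ge1$.
5. $\tau=\sup_{s,a}\pi(a|s)<\infty$.
6. $\mathbb E|\widehat Z_k(Y_{kh})-cv_{kh}(Y_{kh})|^2\le\epsilon^2$ for every $k$, and $|\widehat R_j-R_j|\le\epsilon$.

The source paper does not state the normalizations $M\ge1$ and $R_{\max}\ge\max\{1,\sup|R_j|\}$, but its proof uses both. Without them the bound is false. For $M$, see Section 5.2. For $R_{\max}$, take $R_j\equiv0$ and $\widehat R_j\equiv\epsilon$.

**Theorem 4.1** Under Assumptions (1), (3), (4) and (6), with $L\ge1$ and $T\ge1$,
$$|\widehat V^\pi-V^\pi|\lesssim R_{\max}H^2\big(\epsilon\sqrt T+M^3L^{3/2}T\sqrt{dh}\big). \tag{4}$$
In particular, under Assumptions (1)–(6),
$$|\widehat V^\pi-V^\pi|\lesssim R_{\max}\tau^2H^2\big(\epsilon+M^3L^{3/2}T\sqrt{dh}+LMmh\big)\sqrt T. \tag{5}$$

Inequality (5) is the bound of the source paper. It follows from (4) because $T\ge1$ and because $\tau\ge1$, as $\mathcal A$ has volume one. We need no condition on $h$, no lower bound on $c$, and no accuracy of the forward network.

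The simulation lemma reduces (4) to an estimate for a single transition.

**Theorem 4.2** Under Assumptions (1), (3) and (6), with $L\ge1$ and $T\ge1$, every $(j,s,a)$ satisfies
$$\mathrm{TV}\big(\widehat T_j(\cdot|s,a),T_j(\cdot|s,a)\big)\lesssim\epsilon\sqrt T+M^3L^{3/2}T\sqrt{dh}.$$

Here is the idea, tracking only powers of $h$. The inequality $e^x\ge1+x$ bounds the error by one term linear in $b$ and one term quadratic in $b$. Up to an error $\epsilon+\sqrt h$, the mismatch $b$ is a multiple of a gradient $\nabla w$, where $\nabla w$ has size $h^{1/3}$ and $w$ has size $h^{2/3}$. The quadratic term therefore contributes $h^{2/3}$. The linear term can be bounded using $\nabla w$ or, after integration by parts, using $w$. The geometric mean of these two bounds is $h^{1/2}$.

## 5 Examples

These examples are not used in the proofs. Take $d=T=1$, integers $n\ge1$ and $1\le N\le n^3$, and $c=M=N/n^3$. Put
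$$\Psi\equiv1,\qquad \widehat\Psi(r,x)=1+\frac{\cos2\pi(nx+Nr)}{8\pi^2n^2},\qquad f=\frac{\frac{c^2}2\partial_x\widehat\Psi-\frac Nn(\widehat\Psi-1)}{\widehat\Psi}.$$
Equation (1) holds because $\partial_r\widehat\Psi=\frac Nn\partial_x\widehat\Psi$. Direct differentiation gives $|f|\le M$, Assumption (1) with $L=1$, and
$$q_t=1+O(n^{-2}),\qquad v_t(x)=-\frac{\sin2\pi(nx-Nt)}{4\pi n}+O(n^{-3}).$$
Use exact scores, so that $\epsilon=0$. Since $v_{kh}=v_0$ is $1$-Lipschitz,
$$b_t=c(v_0-v_t)(Y_t)+O_{L^2}(c^2\sqrt h). \tag{6}$$

### 5.1 Path-Space Relative Entropy Is Too Large

Let $N=n^3$, so that $c=M=1$. By the change of measure in Lemma 1 and by (6), as $n\to\infty$,
$$\mathrm{KL}\big(\mathrm{Law}(Y)\,\big|\,\mathrm{Law}(\widehat Y)\big)=\tfrac12\,\mathbb E\int_0^1|b_t|^2dt\sim\frac{h^{2/3}}{32\pi^2}.$$
This contradicts the intermediate $O(h)$ bound in Appendix A.1 of the source paper. Pinsker's inequality on path space gives only $h^{1/3}$ here, while Theorem 4.2 gives $h^{1/2}$.

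### 5.2 The Normalization $M\ge1$ Is Needed

Let $N=n^2$, so that $c=M=1/n$. Take $H=2$, the uniform policy, $T_2(\cdot|s,a)=\widehat\Psi(0,\cdot)$, and exactly known rewards $R_1=0$ and $R_2(s,a)=(1+\cos2\pi ns)/2$. With $m=R_{\max}=1$, the right side of (5) is $O(n^{-3})$. Appendix A.5 shows that $\widehat V^\pi-V^\pi\gtrsim n^{-2}$ for large $n$.

## 6 Conclusions

On the periodic cube, the CDSB error bound holds for every bounded reference drift. It follows from linearizing the likelihood ratio and integrating by parts. The proof needs no formula for the reference kernel, because the equation for the potential supplies all the time regularity that the terminal law requires.

## References

A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.

Anonymous. Schrödinger bridge to bridge generative diffusion method to off-policy evaluation. Manuscript under double-blind review.

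D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

T. Kaneko and Y. Nakano. Total variation bounds for Schrödinger–Föllmer sampling of boundary-vanishing densities. arXiv:2611.02542, 2026.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

N. V. Krylov. *Lectures on Elliptic and Parabolic Equations in Sobolev Spaces*. AMS, 2008.

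G. Li and Y. Yan. O(d/T) convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, 2024.

N. Mimikos-Stamatopoulos, B. J. Zhang and M. A. Katsoulakis. Score-based generative models are provably robust: an uncertainty quantification perspective. arXiv:2405.15754, 2024.

Y. Nakano. Exponential-integrator error bounds for reverse-time diffusions. arXiv:2406.01320, version of December 2026.

G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8, 1990.

## A Appendix

### A.1 Proof of Theorem 4.2

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q_t)$ at the current time $t$. Unmarked time integrals run over $[0,T]$. Define
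$$DF=\operatorname{div}F+g_t\cdot F,\qquad \mathcal Lu=D\nabla u.$$
Integration by parts then reads $\langle DF,u\rangle=-\langle F,\nabla u\rangle$. Set
$$\Lambda=L^{3/2}\sqrt d,\qquad \theta=M^2\Lambda^2h,\qquad K=3M^2L\sqrt d.$$
The claim is that $\mathrm{TV}\lesssim\epsilon\sqrt T+M^2T\sqrt\theta$. Since $\mathrm{TV}\le1$, we may assume $\theta\le1$ and $\epsilon^2T\le1$.

The fields $v_t$ and $g_t$ are gradients, with Lipschitz constants $L$ and $2L$. Each vanishes at a maximum of its potential, so
$$|v_t|\le L\sqrt d,\qquad |g_t|\le2L\sqrt d,\qquad |\alpha_t|,|\beta_t|\le K. \tag{7}$$

Fix a smooth $\varphi:\mathcal S\to[0,1]$ and let $U$ solve the backward Kolmogorov equation
$$\partial_tU+\alpha\cdot\nabla U+\tfrac{c^2}2\Delta U=0,\qquad U_T=\varphi. \tag{8}$$
We use the standard fact that, for bounded $\alpha$, this equation has a unique solution with $U,\partial_tU,\nabla U,\nabla^2U\in L^p$ for all $p<\infty$, and that Itô's formula applies to it (Krylov, 1980; 2008). Itô's formula and the Itô isometry give
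$$\varphi(Y_T)=U_0(Y_0)+c\int\nabla U_t(Y_t)\cdot dB_t,\qquad c^2\int\|\nabla U\|^2dt\le1. \tag{9}$$

**Lemma 1** (Linearized Girsanov formula)
$$\mathbb E\varphi(Y_T)-\mathbb E\varphi(\widehat Y_T)\le-c\,\mathbb E\int b_t\cdot\nabla U_t(Y_t)\,dt+\tfrac12\,\mathbb E\int|b_t|^2dt.$$

*Proof.* Let $\ell=\int b\cdot dB-\frac12\int|b|^2dt$. Given the past at time $kh$, the process $b$ is bounded on the next step. Each step's factor in $e^\ell$ therefore has conditional mean one, and $\mathbb Ee^\ell=1$. By Girsanov's theorem, $B_t-\int_0^tb_r\,dr$ is a Brownian motion under the measure with density $e^\ell$. Under that measure $Y$ solves (3), whose solution is unique in law. Hence
$$\mathbb E\varphi(\widehat Y_T)=\mathbb E[\varphi(Y_T)e^\ell]\ge\mathbb E[\varphi(Y_T)(1+\ell)].$$
Now use (9), the Itô isometry and $\varphi\le1$. □

*Proof of Theorem 4.2.* For $t\in[kh,(k+1)h)$, Lemma 2 below gives a decomposition $\psi_t-\psi_{kh}=w+\rho$, depending on $t$, with
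$$|\nabla\rho|\lesssim\theta,\qquad \|\nabla w\|\lesssim\theta^{1/3},\qquad \|w\|\lesssim\theta^{2/3}/\Lambda.$$
Thus $b_t=\xi_t-c\nabla w(Y_t)$, where
$$\xi_t=(\widehat Z_k-cv_{kh})(Y_{kh})+c\big[v_{kh}(Y_{kh})-v_{kh}(Y_t)\big]-c\nabla\rho(Y_t).$$
Lifting $Y$ to $\mathbb R^d$ and using (7), we have $L^2\,\mathbb E|Y_t-Y_{kh}|^2\le2L^2(K^2h^2+c^2dh)\lesssim\theta$. With Assumption (6), this gives $\mathbb E|\xi_t|^2\lesssim\epsilon^2+M^2\theta$. Lemma 1, Cauchy–Schwarz and (9) now yield
$$\mathbb E\varphi(Y_T)-\mathbb E\varphi(\widehat Y_T)\lesssim\sqrt T(\epsilon+M\sqrt\theta)+T(\epsilon^2+M^2\theta^{2/3})+c^2\int|\langle\nabla w,\nabla U\rangle|\,dt. \tag{10}$$

The last integrand is at most $\|\nabla w\|\|\nabla U\|$. By integration by parts, it is also at most $\|w\|\|\mathcal LU\|$. Taking the geometric mean and applying Lemma 3 below,
$$c^2\int|\langle\nabla w,\nabla U\rangle|\,dt\lesssim\sqrt{\theta/\Lambda}\;c^2\int\big(\|\nabla U\|\|\mathcal LU\|\big)^{1/2}dt\lesssim M\sqrt{T\theta}.$$
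Every term on the right of (10) is therefore $\lesssim\epsilon\sqrt T+M^2T\sqrt\theta$. The supremum of the left side over $\varphi$ is the total variation distance. □

### A.2 Proof of Theorem 4.1

Let $\delta=\sup_{j,s,a}\mathrm{TV}(\widehat T_j(\cdot|s,a),T_j(\cdot|s,a))$. Let $\delta_j$ be the total variation distance between the laws of $(s_j,a_j)$ in the two models. Markov kernels contract total variation, so $\delta_1=0$ and $\delta_{j+1}\le\delta_j+\delta$. Hence
$$|\widehat V^\pi-V^\pi|\le\sum_{j=1}^H(\epsilon+2R_{\max}\delta_j)\le H\epsilon+R_{\max}H(H-1)\delta.$$
Theorem 4.2 gives (4). □

### A.3 Auxiliary Lemmas

For smooth $u$ we have $\partial_i\mathcal Lu=\mathcal L\partial_iu+\partial_ig_t\cdot\nabla u$. Integrating by parts twice,
$$\|\mathcal Lu\|^2=-\langle\nabla u,\nabla\mathcal Lu\rangle=\|\nabla^2u\|^2-\langle\nabla u,(\nabla g_t)\nabla u\rangle. \tag{11}$$
The equality of the outer expressions extends to $u\in H^2$ by density. The last term has absolute value at most $2L\|\nabla u\|^2$.

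**Lemma 2** (Time increment of the potential) If $\theta\le1$ and $t\in[kh,(k+1)h]$, then $\psi_t-\psi_{kh}=w+\rho$ with $|\nabla\rho|\le3\theta$, $\|\nabla w\|\lesssim\theta^{1/3}$ and $\|w\|\lesssim\theta^{2/3}/\Lambda$.

*Proof.* Keep $t$ fixed, and with it $D$, $\mathcal L$ and the norm. By (7) and (11), $\|\mathcal L\psi_r\|\le2\Lambda$ for every $r$. The second equation in (1), in reversed time, says
$$\begin{aligned}\partial_r\psi_r&=\operatorname{div}f_r+f_r\cdot v_r-\tfrac{c^2}2\big(\Delta\psi_r+|v_r|^2\big)\\&=Df_r+\Big[f_r\cdot(v_r-g_t)-\tfrac{c^2}2\mathcal L\psi_r\Big]+\tfrac{c^2}2\,v_r\cdot(g_t-v_r).\end{aligned}$$
Integrate over $r\in[kh,t]$ and call the three resulting terms $DF$, $G$ and $\rho$, where $F=\int_{kh}^tf_r\,dr$. By (7) and the Lipschitz bounds,
$$|F|\le Mh\le\theta/\Lambda^2,\qquad \|G\|\le4M^2\Lambda h=4\theta/\Lambda,\qquad |\nabla\rho|\le3M^2L^2\sqrt d\,h\le3\theta.$$
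Put $w=DF+G=\psi_t-\psi_{kh}-\rho$, which is $C^1$. Integrating by parts in each of these two expressions gives
$$\|w\|^2=-\langle F,\nabla w\rangle+\langle G,w\rangle,\qquad \|\nabla w\|^2=-\langle w,\mathcal L(\psi_t-\psi_{kh})\rangle-\langle\nabla w,\nabla\rho\rangle.$$
So $x=\|\nabla w\|$ and $z=\Lambda\|w\|$ satisfy
$$z^2\le\theta x+4\theta z,\qquad x^2\le4z+3\theta x.$$
By Young's inequality, $z^2\lesssim\theta x+\theta^2$ and $x^2\lesssim z+\theta^2$. Since $\theta\le1$, it follows that $x^4\lesssim\theta x+\theta^2$. Hence $x\lesssim\theta^{1/3}$ and $z\lesssim\theta^{2/3}$. □

**Lemma 3** (Energy estimate) The solution of (8) satisfies
$$c^2\int\big(\|\nabla U\|\|\mathcal LU\|\big)^{1/2}dt\lesssim M\sqrt{\Lambda T}.$$

*Proof.* By (2) and integration by parts,
$$\frac d{dt}\|\nabla U\|^2=-2\langle\partial_tU,\mathcal LU\rangle+2\langle\beta,(\nabla^2U)\nabla U\rangle.$$
This identity holds for every smooth function, and so by density for $U$, in time-integrated form. Equation (8) says $-\partial_tU=\frac{c^2}2\mathcal LU+\beta\cdot\nabla U$, and (11) gives $\|\nabla^2U\|\le\|\mathcal LU\|+\sqrt{2L}\|\nabla U\|$. Using $|\beta|\le K$ and $2c^2\sqrt{2L}\le K$, we obtain
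$$\begin{aligned}\frac d{dt}\|\nabla U\|^2&\ge c^2\|\mathcal LU\|^2-4K\|\nabla U\|\|\mathcal LU\|-2K\sqrt{2L}\,\|\nabla U\|^2\\&\ge\frac{c^2}2\|\mathcal LU\|^2-\frac{9K^2}{c^2}\|\nabla U\|^2.\end{aligned}$$
Multiply by $c^4(T-t)$ and integrate. After integration by parts in $t$, the left side is at most $c^4\int\|\nabla U\|^2dt$. So (9) gives
$$\frac{c^6}2\int(T-t)\|\mathcal LU\|^2dt\le c^2+9K^2T\lesssim M^4\Lambda^2T.$$
By Hölder's inequality and (9), the quantity in the lemma is at most
$$\Big(\int\frac{dt}{\sqrt{T-t}}\Big)^{1/2}\Big(c^2\int\|\nabla U\|^2dt\Big)^{1/4}\Big(c^6\int(T-t)\|\mathcal LU\|^2dt\Big)^{1/4}\lesssim M\sqrt{\Lambda T}.\qquad\square$$

This completes the proofs of Theorems 4.1 and 4.2.

### A.4 The Ornstein–Uhlenbeck Reference on $\mathbb R^d$

The kernel computation in the source paper concerns $f=-x$ and $c=\sqrt2$ on $\mathbb R^d$. This drift violates Assumption (3), but the conclusion holds for it too. Here the potentials are understood to propagate by the reference kernel $p$, so that the bridge has two-time densities $\widehat\Psi(r,x)\,p_{r'-r}(x,y)\,\Psi(r',y)$.

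**Proposition 4** Let $\mathcal S=\mathbb R^d$, $f=-x$ and $c=\sqrt2$. Let the prior have second moment at most $d$, as the standard Gaussian does. Under Assumptions (1), (2) and (6), with $L,T\ge1$,
$$\mathrm{TV}\big(\widehat T_j(\cdot|s,a),T_j(\cdot|s,a)\big)\lesssim(\epsilon+L\sqrt{dh}+mh)\sqrt T.$$
With Assumptions (4) and (5), Appendix A.2 then gives inequality (5) for every $M\ge1$.

We use two classical inequalities.

- If $-\nabla^2\log\mu\succeq\kappa I$ with $\kappa>0$, then $\mathrm{Var}_\mu u\le\kappa^{-1}\mathbb E_\mu|\nabla u|^2$ (Brascamp & Lieb, 1976).
- If $\gamma$ is Gaussian with covariance $\sigma^2I$, then $\mathrm{KL}(\mu|\gamma)\le\frac{\sigma^2}2\mathbb E_\mu|\nabla\log(\mu/\gamma)|^2$ (Gross, 1975).

*Proof.* We may assume $Lh\le1/8$, since otherwise the bound is trivial. Put $\sigma_\delta^2=e^{2\delta}-1$. Given $Y_t=y$, the density of $Y_{t+\delta}$ is
$$x\mapsto C_\delta\exp\big(\psi_{t+\delta}(x)-\psi_t(y)-|x-e^\delta y|^2/(2\sigma_\delta^2)\big).$$
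Its integral is one, and differentiating that integral in $y$ gives Tweedie's formula
$$e^{-\delta}v_t(y)=\sigma_\delta^{-2}\,\mathbb E[Y_{t+\delta}-e^\delta y\mid Y_t=y]. \tag{12}$$
Let $J_k=v_{kh}(Y_{kh})$. Taking $t=0$ and $\delta=T\ge1$ gives $\mathbb E|J_0|^2\lesssim m^2+d$.

For $\delta=h$ we have $L\sigma_h^2\le1/2$, so the conditional density is strongly log-concave with $\kappa=1/(2\sigma_h^2)$. Integration by parts in (12) gives $\mathbb E[J_{k+1}\mid Y_{kh}]=e^{-h}J_k$, a discrete form of the martingale property used by Conforti et al. (2023). The Brascamp–Lieb inequality gives $\mathbb E|J_{k+1}-e^{-h}J_k|^2\lesssim L^2dh$. Summing a geometric series, $\mathbb E|J_k|^2\lesssim m^2+L^2d$.

One step of (3) from $y$ has law $\mathcal N\big(e^hy+\sqrt2(e^h-1)\widehat Z_k(y),\sigma_h^2I\big)$. By Gross's inequality, the mean relative entropy of the true step with respect to this law is at most
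$$\frac{\sigma_h^2}2\,\mathbb E\Big|J_{k+1}-\frac{\sqrt2}{e^h+1}\widehat Z_k(Y_{kh})\Big|^2\lesssim h\big(\epsilon^2+L^2dh+h^2m^2\big),$$
where we used $2/(e^h+1)-e^{-h}=O(h)$. Sum over $k$ by the chain rule and apply Pinsker's inequality. □

### A.5 Verification of the Example in Section 5.2

Take $\varphi(x)=(1+\cos2\pi nx)/2$. The solution of (8) is $U_t(x)=u^n_t(nx)$, where
$$\partial_tu^n+a^n\partial_yu^n+\tfrac12\partial_y^2u^n=0,\qquad u^n_1(y)=\frac{1+\cos2\pi y}2,$$
and
$$a^n_t(y)=n\alpha_t(y/n)=\frac{\cos2\pi(y-n^2t)}{8\pi^2}+O(n^{-2}).$$
The drifts $a^n$ are uniformly bounded and tend weakly to zero. The parabolic $L^p$ estimate depends on the drift only through its supremum (Krylov, 2008), so $u^n$ is bounded in $W^{1,2}_p$ for every finite $p$. By compact embedding, $\partial_yu^n$ is precompact in the uniform norm. Every limit of $u^n$ therefore solves the backward heat equation, and
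$$\partial_yu^n_t(y)\to-\pi e^{-2\pi^2(1-t)}\sin2\pi y\quad\text{uniformly}.$$

By (6), $b_t=n^{-1}(v_0-v_t)(Y_t)+O_{L^2}(n^{-3})$ and $\mathbb E\int|b_t|^2dt=O(n^{-4})$. Lemma 1 does not use $M\ge1$, and it gives
$$\widehat V^\pi-V^\pi=\mathbb E\varphi(\widehat Y_1)-\mathbb E\varphi(Y_1)\ge\frac1{8n^2}\Big(\int_0^1e^{-2\pi^2(1-t)}(1-\cos2\pi n^2t)\,dt+o(1)\Big).$$
By the Riemann–Lebesgue lemma, the integral has a positive limit. □
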